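# Quadratic Growth Is the Exact Condition: Convex Losses and the Sylvester–Hadamard Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm whose weight vector lies in the span of the embedded training instances needs linearly many examples to learn the columns of a Hadamard matrix under the square loss. Warmuth and Vishwanathan conjectured that this extends to convex losses in general. For the Sylvester–Hadamard matrices of order $n$, we determine exactly which convex losses force $\Omega(n)$ examples. If the loss grows at least quadratically in both directions and for both labels, then $o(n)$ examples do no better asymptotically than a constant prediction. If one of these four tails is lighter, even only along a subsequence, then a suitable embedding and choice of coefficients reach asymptotically optimal loss from $o(n)$ random examples.

For the same matrices we find the exact limiting learning curve of every loss that is a square term plus a convex subquadratic term. We also show that losses of order $t^2/\log^\alpha t$ in the residual $t$ require $\Theta(n/\log^\alpha n)$ examples to reach small constant loss.

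## 1 Introduction

A kernel lets a linear algorithm work with arbitrarily many features. But if the weight vector is a linear combination of $k$ embedded training instances, then the predictions range over a space of dimension $k$, whatever the labels are. We call such a learner a *span algorithm*. Its embedding must be the same for all targets, and its coefficients may be arbitrary functions of the sample.

In the *Hadamard problem*, the instances are the rows of an $n\times n$ Hadamard matrix and the target is one of its columns. The exponentiated gradient algorithm learns this problem from $O(\log n)$ examples (Kivinen and Warmuth, 1997). Warmuth and Vishwanathan (2005) proved that every span algorithm has average square loss at least $1-k/n$. They conjectured the same bound for every non-negative convex loss that charges at least one for a residual of size at least one.

The conjecture cannot hold in full, since an approximation theorem of Malykhin (2022) rules out $|y-\hat y|^p$ for $1\le p<2$. This leaves the question of which losses do force linearly many examples. We answer it for all convex losses, with no assumption of symmetry, smoothness or regular growth.

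A loss $L(y,\hat y)$ has four *tails*, one for each label $y=\pm1$ and each direction $\hat y\to\pm\infty$. We say that $L$ **grows quadratically** if
$$\liminf_{|t|\to\infty}\frac{L(y,t)}{t^2}>0\qquad\text{for } y=1 \text{ and } y=-1 .$$
Under this condition a linear lower bound holds for every Hadamard matrix (Theorem 1). Our main result is the converse for the Sylvester matrices (Theorem 2). One light tail makes $o(n)$ examples sufficient, however fast the other three grow. For example, the linear lower bound disappears when a single tail of the square loss is lowered to order $t^2/\log\log t$. It also disappears for $e^{\hat y-y}-(\hat y-y)-1$, which punishes overshooting exponentially.

The proof constructs low rank matrices that agree with the Hadamard matrix except at a few very large entries. We control the height of these entries, their sign, and the label on which they occur. The construction also gives exact learning curves (Theorem 3), tight rates just below quadratic growth (Corollary 2), and a classification of symmetric norms (Theorem 5).

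All our upper bounds concern Sylvester matrices and use specially designed span algorithms. They show how far a lower bound for this family of algorithms can be extended. We make no claim about empirical risk minimization.

**Key Open Problem:** What is the limiting learning curve of a general quadratically growing convex loss? For $|y-\hat y|^p$ with $p>2$, Jensen's inequality gives the lower bound $(1-k/n)^{p/2}$. Is it attained in the limit for every ratio $k/n$?

**Related Work:** Dereziński and Warmuth (2014) proved hardness for a wide class of losses, including the hinge and logistic losses, by passing to random matrices. Kamath et al. (2020) developed the connection between kernel learning and approximation by low rank matrices for general losses.

Alman and Williams (2017) showed that Sylvester matrices are not rigid. Malykhin (2022) deduced that they have good $L_p$ approximations of rank $n^{1-c(p)}$ for $1\le p<2$. Sinai (2026) treated the trigonometric system. Malykhin (2026) treated the Fourier matrices of all finite abelian groups, and proved that rank $\Omega(n^{p/2})$ is necessary. These theorems concern losses that stay below the square by a fixed power, and they do not control the signs of the errors. For the hinge loss, sublinear rank follows from the well-known fact that Sylvester matrices have sign rank $O(n^{0.8})$. Astashkin and Malykhin (2026) studied general symmetric norms for systems of independent functions.

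Our starting point is that shifting a Fourier matrix by one of its eigenvalues lowers its rank, and that Kronecker products multiply the saving. This idea appears in Sinai (2026) and Malykhin (2026). We add an average over a linear code, which fixes the heights of the errors, and two corrections, which fix their sign and label. The lower bound in Section 7 adapts the volumetric spanner argument of Malykhin (2026).

## 2 Hadamard Matrices and Rank

A *Hadamard matrix* is an $n\times n$ matrix $H$ with entries $\pm1$ and $HH^\top=nI$. For $n=2^d$, the *Sylvester matrix* $H^n$ has entries $(-1)^{x\cdot j}$, where $x,j\in\mathbb F_2^d$. Rows are instances and columns are targets.

We write $\mathbb E A$ for the average entry of a matrix $A$, $A\circ B$ for the entrywise product, and $J$ for the all-ones matrix. Put $\langle A,B\rangle=\mathbb E(A\circ B)$ and $\|A\|^2=\langle A,A\rangle$.

The operator norm of $H$ is $\sqrt n$, and the trace norm of a matrix of rank $k$ is at most $\sqrt k$ times its Frobenius norm. Hence
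$$|\langle H,M\rangle|\le\sqrt{k/n}\,\|M\|\qquad\text{if }\operatorname{rank}M\le k. \tag{1}$$
In particular $|\mathbb EH|\le n^{-1/2}$.

A *convex loss* is a function $L:\{\pm1\}\times\mathbb R\to[0,\infty)$ that is convex in its second argument. The average loss of a prediction matrix $M$ is $\mathbb E L(H,M)$, with $L$ applied entrywise. Let $\operatorname{opt}_L(H,k)$ be its infimum over matrices of rank at most $k$.

As Warmuth and Vishwanathan observed, the prediction matrix of a span algorithm on any fixed $k$ training instances has rank at most $k$. Its loss, averaged over instances and targets, is therefore at least $\operatorname{opt}_L(H,k)$. For Sylvester matrices there is a converse. Random training instances are always drawn uniformly without replacement.

**Lemma 1.** *Let $M$ be an $n\times n$ matrix of rank at most $k\le n$, and let $\eta>0$. There is a span algorithm for $H^n$, with an embedding fixed in advance, that has the following property. With probability at least $1-n2^{-k}$ over $k$ random training instances, its predictions for every target $j$ are entrywise within $\eta$ of column $j$ of $M$. Otherwise it predicts zero.*

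*Proof.* Write $M=ZW$ with $Z\in\mathbb R^{n\times k}$. Perturb $Z$ so that all its $k\times k$ minors are non-zero and no entry of $ZW$ moves by more than $\eta$. Embed the instances as the rows of the perturbed matrix. Any $k$ of them span $\mathbb R^k$, so every column of $W$ is a permitted weight vector.

The labels determine $j$ unless all training instances lie in one of the $n-1$ linear hyperplanes of $\mathbb F_2^d$. This has probability at most $n2^{-k}$. The algorithm outputs column $j$ of $W$ when $j$ is determined, and zero otherwise. ■

It therefore suffices to study low rank matrices. For a function $\psi(y,t)$ define
$$\bar\psi(a,b)=\tfrac12\big(\psi(1,b+a)+\psi(-1,b-a)\big).$$
Thus $\bar L(a,b)$ is the loss of predicting $b+ay$ on balanced labels. Our two reference levels are
$$L_{\rm const}=\inf_b\bar L(0,b),\qquad L_{\min}=\inf_{a,b}\bar L(a,b).$$
The first ignores the label and the second knows it. A loss that satisfies the hypothesis of the conjecture and has $L(y,y)=0$ has $L_{\min}=0$ and $L_{\rm const}\ge1/2$.

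**Lemma 2.** *Let $\psi(y,t)$ be real-valued and convex in $t$, and let $B>0$. There is a constant $C$ such that, for every Hadamard matrix $H$ of order $n\ge4$ and every $M$ with $\|M\|\le B$,*
$$\mathbb E\psi(H,M)\ge\bar\psi(a,b)-C/\sqrt n,\qquad\text{where } a=\langle H,M\rangle,\ b=\mathbb EM .$$

*Proof.* Let $\delta=\mathbb EH$, so that $|\delta|\le n^{-1/2}\le 1/2$. The entries with label $y$ form a fraction $(1+y\delta)/2$ of the matrix. The mean of $M$ on them is $(b+ya)/(1+y\delta)$, which is within $4B|\delta|$ of $b+ya$. Apply Jensen's inequality separately for each label, and use that $\psi(y,\cdot)$ is bounded and Lipschitz on $[-4B,4B]$. ■

## 3 Quadratic Losses Are Hard

We begin with the easier direction.

**Theorem 1.** *If the convex loss $L$ grows quadratically, then there is a constant $C$ such that, for every Hadamard matrix $H$ and every $k\ge1$,*
$$\operatorname{opt}_L(H,k)\ge L_{\rm const}-C\sqrt{k/n}.$$

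*Proof.* By enlarging $C$ we may assume $n\ge4$. There are constants $c_1>0$ and $c_2$ with $L(y,t)\ge c_1t^2-c_2$ for all $y,t$. A matrix $M$ with loss at most $L_{\rm const}$ therefore has $\|M\|\le B$, where $B$ depends only on $L$.

If $M$ has rank at most $k$, then (1) gives $|a|\le B\sqrt{k/n}$. Since $\bar L$ is Lipschitz on $[-B,B]^2$, Lemma 2 yields
$$\mathbb EL(H,M)\ge\bar L(0,b)-O\big(|a|+n^{-1/2}\big)\ge L_{\rm const}-C\sqrt{k/n}.\qquad■$$

The growth condition was used only to bound $\|M\|$. A matrix of rank $o(n)$ that predicts well must have a large second moment. We now show that this second moment can be placed in any tail we like.

## 4 Hiding the Error in Spikes

Exchanging the two middle columns of $H^4$ gives
$$G=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$
This matrix is symmetric, has ones on the diagonal, and satisfies $G^2=4I$.

Let $n=2^d$ and $\ell=\lfloor d/2\rfloor$. After renaming the targets, the Sylvester matrix is $H=G^{\otimes\ell}\otimes H'$, where $H'$ has order one or two. For $g\in\mathbb F_2^\ell$ of Hamming weight $|g|$, define
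$$U_g=(G/2)^{g_1}\otimes\cdots\otimes(G/2)^{g_\ell}\otimes I .$$
Let $D_g$ be the zero-one matrix that marks the entries whose row and column indices agree in every factor $i$ with $g_i=1$. It has rank $4^{|g|}$, and it marks a fraction $4^{-|g|}$ of each column.

The matrices $U_g$ are symmetric, and
$$U_gU_{g'}=U_{g+g'},\qquad \operatorname{tr}U_g=n2^{-|g|},\qquad U_gH=2^{|g|}\,H\circ D_g. \tag{2}$$
These identities hold factor by factor, because $(G/2)^2=I$, $\operatorname{tr}(G/2)=2$, and $(G/2)G=2I=2\,G\circ I$.

**Lemma 3.** *Let $\mathcal C\subseteq\mathbb F_2^\ell$ be a linear code with $K$ words. Then $P_{\mathcal C}=\frac1K\sum_{g\in\mathcal C}U_g$ is an orthogonal projection of rank*
$$k=\frac nK\sum_{g\in\mathcal C}2^{-|g|}.$$
*The matrix $N_{\mathcal C}=KP_{\mathcal C}H$ has rank $k$, satisfies $\|N_{\mathcal C}\|^2=K^2k/n$, and equals*
$$H\circ(J+S),\qquad\text{where } S=\sum_{g\in\mathcal C\setminus\{0\}}2^{|g|}D_g .$$

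*Proof.* By (2), $P_{\mathcal C}$ is symmetric and idempotent, so its rank equals its trace. For any orthogonal projection $P$ we have $\|PH\|^2=n^{-2}\operatorname{tr}(PHH^\top P)=(\operatorname{rank}P)/n$. The last formula follows from (2). ■

The matrix $P_{\mathcal C}H$ has square loss exactly $1-k/n$, so it attains the original lower bound. Yet when all non-zero codewords are heavy, multiplying it by $K$ recovers almost every entry of $H$ exactly.

To give the spikes a common height we use repeated simplex codes. Let $K=2^r$ with $r\ge1$. Call $h$ *admissible* if $h=2^{mK/2}$ for an integer $m\ge1$. Then $h\ge K$.

Suppose that $n\ge h^4$, so that $\ell\ge mK$. For $v\in\mathbb F_2^r$, let $g(v)$ consist of $m$ copies of $(u\cdot v)_{u\in\mathbb F_2^r}$, padded with zeros. The map $g$ is linear, and $|g(v)|=mK/2$ for $v\ne0$. Write $U_v$ and $D_v$ for $U_{g(v)}$ and $D_{g(v)}$. For $v\neq0$,
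$$U_vH=h\,H\circ D_v,\qquad \operatorname{tr}U_v=n/h,\qquad \operatorname{rank}D_v=h^2, \tag{3}$$
and $D_v$ marks a fraction $h^{-2}$ of each column.

The spikes of $N_{\mathcal C}$ occur on both labels and always point in the direction of the label. The next lemma moves all of them into one prescribed tail.

**Lemma 4.** *Let $K=2^r$, let $h$ be admissible, and let $n=2^d\ge h^4$. For any $y_0,s\in\{\pm1\}$ there is a matrix $N$ such that:*

1. *$\operatorname{rank}N\le 3rn/K+Kh^2$;*
2. *$N$ differs from $H$ in at most a fraction $K/h^2$ of each column;*
3. *wherever they differ, $H_{xj}=y_0$ and $0<s(N_{xj}-H_{xj})\le2rKh$.*

*Proof.* For $v\in\mathbb F_2^r$ set
$$c_v=\begin{cases}1&\text{if } s=y_0,\\ 1-|v|&\text{if } s=-y_0.\end{cases}$$
In both cases $c_0=1$, and $0\le sy_0c_v\le r$ for $v\neq0$. Define
$$W=\sum_vc_vU_v,\qquad N=WH+y_0h\sum_{v\ne0}c_vD_v .$$
By (3),
$$N-H=h\sum_{v\ne0}c_v\,(H+y_0J)\circ D_v .$$
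The matrix $H+y_0J$ equals $2y_0$ where the label is $y_0$ and vanishes elsewhere. This proves items 2 and 3.

For item 1, let $V_i=U_{e_i}$ and $T_i=\prod_{i'\ne i}(I+V_{i'})$. The $V_i$ commute, and expanding the products gives
$$\sum_vU_v=T_1(I+V_1),\qquad \sum_v|v|\,U_v=\sum_{i=1}^rT_iV_i .$$
In both cases the range of $W$ thus lies in the sum of the ranges of the $T_i$. Each $T_i$ is the sum of the $U_v$ over a subcode with $K/2$ words. By Lemma 3,
$$\operatorname{rank}T_i\le\frac{2n}K\Big(1+\frac K{2h}\Big)\le\frac{3n}K .$$
Hence $\operatorname{rank}(WH)\le3rn/K$. The matrices $D_v$ add at most $Kh^2$ to the rank. ■

Note that $\|N-H\|^2\le4r^2K^3$, independently of $h$. We can therefore first fix the saving in rank, and then move the spikes as far out as we wish at bounded cost in the second moment.

## 5 One Light Tail Leads to Small Loss

The *excess loss* of a prediction $\hat y$ on the label $y$ is $L(y,\hat y)-\inf_tL(y,t)$.

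**Theorem 2.** *Suppose that the convex loss $L$ does not grow quadratically. For all $\rho,\eta>0$ and all sufficiently large $n=2^d$, there is a matrix of rank at most $\rho n$ whose average excess loss is at most $\eta$ on every column of $H^n$.*

A convex function can alternate between nearly linear and very fast growth. The spikes must then land where the loss happens to be small, which is why we gave them a common height.

*Proof.* By assumption there are $y_0,\sigma\in\{\pm1\}$ and a sequence of values $\tau\to\infty$ along which
$$L(y_0,\sigma\tau)/\tau^2\to0. \tag{4}$$
Choose $a,b$ so that $b+ay$ has excess loss at most $\eta/2$ for both labels $y$. By continuity we may take $a\ne0$. Put $t_0=b+ay_0$, and fix $K=2^r$ with $3r/K<\rho$.

For a large $\tau\ge2|t_0|$ in the sequence, let $h$ be the largest admissible value with $2|a|rKh\le\tau/2$. Consecutive admissible values have ratio $2^{K/2}$. Hence $h\ge c\tau$, where $c>0$ does not depend on $\tau$.

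Take $N$ from Lemma 4 with $s=\sigma\operatorname{sign}(a)$, and set
$$M=bJ+aN .$$
Where $N$ agrees with $H$, the excess loss is at most $\eta/2$. Every other entry has label $y_0$ and a prediction between $t_0$ and $\sigma\tau$. By convexity, these entries contribute at most
$$\frac{K}{c^2\tau^2}\big(L(y_0,t_0)+L(y_0,\sigma\tau)\big)$$
to the average in any column. By (4) we can fix $\tau$, and with it $h$, so that this is at most $\eta/2$.

Finally, $\operatorname{rank}M\le3rn/K+Kh^2+1\le\rho n$ for all large $n$. ■

Theorems 1 and 2, together with Lemma 1, give the classification.

**Corollary 1.** *Let $L$ be a convex loss, and fix $\theta$ with $L_{\min}<\theta<L_{\rm const}$. The least number of random examples with which a span algorithm reaches expected average loss $\theta$ on $H^n$ is $\Theta(n)$ if $L$ grows quadratically, and $o(n)$ otherwise.*

There is no intermediate case. The best limiting loss reachable from $o(n)$ examples is either $L_{\rm const}$ or $L_{\min}$.

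## 6 Exact Learning Curves

Because the construction is built from projections, it loses nothing in inequality (1). This determines the whole learning curve for a class of quadratically growing losses.

**Theorem 3.** *Let $L(y,t)=\psi(y,t)+\lambda t^2$ be a convex loss, where $\lambda>0$, and where $\psi$ is convex in $t$ with $\psi(y,t)=o(t^2)$ as $|t|\to\infty$. For every $0<\rho\le1$,*
$$\lim_{n=2^d\to\infty}\operatorname{opt}_L(H^n,\lfloor\rho n\rfloor)=\min_{a,b}\Big\{\bar\psi(a,b)+\lambda\Big(b^2+\frac{a^2}{\rho}\Big)\Big\}.$$
*Up to $o(1)$, the right side is a lower bound for every Hadamard matrix of order $n$.*

*Proof.* For the lower bound, let $k=\lfloor\rho n\rfloor$. It suffices to consider matrices $M$ of rank at most $k$ whose loss is at most that of the zero matrix. By quadratic growth, $\|M\|$ is then bounded. Let $a,b$ be as in Lemma 2. Applying (1) to $M-bJ$ gives
$$\|M\|^2=b^2+\|M-bJ\|^2\ge b^2+\frac n{k+1}(a-b\,\mathbb EH)^2\ge b^2+\frac{a^2}\rho-o(1).$$
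Multiply by $\lambda$ and add the bound of Lemma 2 for $\psi$.

For the upper bound, fix $a,b$ and a dyadic rational $0<\rho'<\rho$. Choose $K=2^r$ and a set $A\subseteq\mathbb F_2^r$ of size $\rho'K$. Let $h$ be admissible. The matrices $\frac1K\sum_v(-1)^{u\cdot v}U_v$, for $u\in\mathbb F_2^r$, are mutually orthogonal projections. Their sum over $u\in A$ is an orthogonal projection
$$P=\rho'I+\sum_{v\ne0}p_vU_v,\qquad |p_v|\le1 .$$
By (3), $\operatorname{rank}P\le(\rho'+K/h)n$. Moreover, $PH$ equals $\rho'H$ outside a fraction $K/h^2$ of the entries, and all its entries have absolute value at most $Kh$.

Set $M=bJ+(a/\rho')PH$. For large $h$ and then large $n$, its rank is at most $\rho n$. Since $PH$ has operator norm at most $\sqrt n$, we have $|\mathbb E(PH)|\le n^{-1/2}$, and so
$$\|M\|^2\le b^2+\frac{a^2(\rho'+K/h)}{\rho'^2}+O(n^{-1/2}).$$
With $C=|b|+|a|K/\rho'$ we also have
$$\mathbb E\psi(H,M)\le\bar\psi(a,b)+O(n^{-1/2})+\frac{2K}{h^2}\max_{y,\ |t|\le Ch}|\psi(y,t)| .$$
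The last term tends to zero as $h\to\infty$. Let $n\to\infty$, then $h\to\infty$, and finally $\rho'\to\rho$. ■

For the square loss the formula returns $1-\rho$. For $L=\frac12|y-\hat y|+\frac12(y-\hat y)^2$, which satisfies the hypothesis of the conjecture, it gives
$$1-\frac98\rho\quad\text{for }\rho\le\frac23,\qquad\qquad\frac{1-\rho}{2\rho}\quad\text{for }\rho\ge\frac23 .$$
So the conjectured curve $1-k/n$ can fail even when linearly many examples are necessary.

## 7 Nearly Quadratic Losses

We next quantify Theorem 2 for losses of the form $L(y,\hat y)=\Phi(|y-\hat y|)$. Assume that $\Phi$ is convex, positive on $(0,\infty)$, and satisfies $\Phi(0)=0$ and $\Phi(1)=1$. Assume also that
$$\omega(t)=t^2/\Phi(t)$$
is non-decreasing. The function $\omega$ measures how far the loss falls short of the square.

**Theorem 4.** *Under these assumptions:*

1. *For every Hadamard matrix, average loss at most $1/16$ requires rank at least $n/(100\,\omega(\sqrt n))$.*
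2. *For $H^n$ with $n\ge16$ and any $0<\varepsilon\le1$, average loss at most $\varepsilon$ is attained with rank at most $8n/(\varepsilon\,\omega(n^{1/16}))$.*

The first part uses the following theorem of Hazan and Karnin (2016). From any finite set of vectors spanning a space of dimension at most $k$, one can select a list of at most $12k$ such that every vector in the set is a combination of the listed ones with coefficient vector of Euclidean norm at most one.

*Proof of part 1.* Let $M$ have rank $k$ and loss at most $1/16$. Put $\Delta=M-H$, $w=\omega(\sqrt n)\ge1$ and $\kappa=kw/n$. We may assume $\kappa\le1/12$. Monotonicity of $\omega$ and $\Phi$ gives
$$\min(t^2,n)\le w\,\Phi(t)\qquad\text{for } t\ge0. \tag{5}$$
Also $\Phi(t)\ge t^2$ on $[0,1]$, so Jensen's inequality gives $\mathbb E|\Delta|\le1/4$.

Keep the columns whose average loss is at most $1/8$. These are at least half of all columns. Apply the Hazan–Karnin theorem to these columns of $M$, obtaining a list $\mathcal J$. Keep a row $x$ if $\sum_{j\in\mathcal J}\Delta_{xj}^2\le n$. By (5), a discarded row has $\sum_{j\in\mathcal J}\Phi(|\Delta_{xj}|)\ge n/w$. The fraction of discarded rows is therefore at most $12kw/(8n)\le1/8$.

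On kept rows and columns, the Cauchy–Schwarz inequality gives
$$|M_{xj}|\le\Big(\sum_{j'\in\mathcal J}M_{xj'}^2\Big)^{1/2}\le\sqrt{12k}+\sqrt n\le2\sqrt n .$$
There $|\Delta_{xj}|\le3\sqrt n$, and (5) implies $\Delta_{xj}^2\le9w\,\Phi(|\Delta_{xj}|)$.

Let $M'$ be $M$ with the discarded rows and columns set to zero. It has rank at most $k$, and
$$\|M'\|\le1+\tfrac34\sqrt w\le\tfrac74\sqrt w,\qquad\langle H,M'\rangle\ge\tfrac78\cdot\tfrac12-\tfrac14=\tfrac3{16}.$$
Now (1) yields $\kappa\ge(3/28)^2>1/100$.

*Proof of part 2.* Put $\tau=n^{1/16}$. Since $n\ge16$, we have $\tau\le2^{\ell/6}$. If $\varepsilon\omega(\tau)<2$, take $M=H$. Otherwise let $K$ be the largest power of two not exceeding $\varepsilon\omega(\tau)/2$. Convexity gives $\omega(\tau)\le\tau$, so $K\le2^{\ell/6}$.

A Hamming ball of radius $\ell/4$ has at most $2^{0.82\ell}$ points. The greedy Gilbert–Varshamov construction therefore gives a linear code $\mathcal C$ with $K$ words and minimum weight at least $\ell/4$. By Lemma 3,
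$$\operatorname{rank}N_{\mathcal C}\le\frac{2n}K\le\frac{8n}{\varepsilon\omega(\tau)},\qquad \|S\|^2\le\|N_{\mathcal C}\|^2\le2K .$$
The absolute residuals of $N_{\mathcal C}$ are the entries of $S$. Each is either zero or at least $2^{\ell/4}\ge\tau$. Hence
$$\mathbb E\Phi(S)\le\|S\|^2/\omega(\tau)\le\varepsilon.\qquad■$$

The two bounds match up to a constant factor whenever $\omega(t^2)=O(\omega(t))$.

**Corollary 2.** *Let $\alpha>0$ and $\Phi(t)=c\,t^2/\ln^\alpha(e^{2\alpha}+t)$, with $c$ chosen so that $\Phi(1)=1$. For each fixed $0<\varepsilon\le1/16$, the least number of random examples with which a span algorithm reaches expected average loss $\varepsilon$ on $H^n$ is $\Theta(n/\ln^\alpha n)$.*

*Proof.* Write $\Phi=t^2u$. Then $u$ is decreasing, $u''\ge0$ and $|tu'|\le u/2$. So $\omega=1/u$ is increasing and $\Phi''=2u+4tu'+t^2u''\ge0$. Apply Theorem 4, with $\varepsilon/2$ in part 2, and Lemma 1. ■

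## 8 Symmetric Norms

One can also measure the residual by a norm that is not an average of losses. View the columns of $H^n$ as step functions on $[0,1]$. They are the first $n$ Walsh functions.

Let $X$ be a *symmetric space*, that is, a Banach function space on $[0,1]$ whose norm is monotone in $|f|$ and depends only on the distribution of $|f|$. Let $d_k(n,X)$ be the infimum, over subspaces of dimension at most $k$, of the largest distance in $X$ from a column to the subspace.

**Theorem 5.** *If $X\subseteq L_2$, then $d_k(n,X)\ge c_X\sqrt{1-k/n}$ for a constant $c_X>0$. Otherwise $d_{\lfloor\rho n\rfloor}(n,X)\to0$ as $n=2^d\to\infty$, for every $\rho>0$.*

*Proof.* An inclusion $X\subseteq L_2$ is continuous by the closed graph theorem, so the first claim follows from the square loss bound.

Now let $f\in X\setminus L_2$. Fix $K=2^r\ge\max(2,2/\rho)$ and put $Q=2^{K/2}$. Let $\mu_m$ be the measure of $\{Q^m\le|f|<Q^{m+1}\}$. For any integer $z\ge1$, the series $\sum_{m\ge1}\mu_{m+z}Q^{2m}$ diverges. We can thus choose finitely many non-negative dyadic rationals $\pi_m$ with
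$$\sum_m\pi_m=1,\qquad \pi_mKQ^{-2m}\le\mu_{m+z}.$$

Let $q$ be a power of two that is a common denominator of the $\pi_m$, and write $H^n=H^q\otimes H^{n/q}$. For large $n$, let $N_m$ be the approximation of $H^{n/q}$ given by Lemma 3 for the repeated simplex code with $h=Q^m$. In a fraction $\pi_m$ of the $q$ block rows, replace $H^{n/q}$ by $N_m$. Each block row then has rank at most $2n/(qK)$, so the whole matrix has rank at most $\rho n$.

In any column, the blocks of type $m$ have errors of size at most $KQ^m$, on a set of measure at most $\pi_mKQ^{-2m}\le\mu_{m+z}$. The absolute error is therefore dominated in distribution by $KQ^{-z}|f|$. Its norm is at most $KQ^{-z}\|f\|_X$, and $z$ was arbitrary. ■

## 9 Conclusion

The flat spectrum of a Hadamard matrix forces a useful low rank predictor to have a large second moment. For Sylvester matrices, that second moment can be carried by a vanishing fraction of the predictions, on either label and in either direction. The linear lower bound for span algorithms therefore survives exactly for the convex losses that charge quadratically in all four tails. Hardness at a linear sample size for other losses needs a different matrix, such as the random ones of Dereziński and Warmuth, or a restriction on the algorithm beyond staying in the span.

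## References

J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *Proc. 49th ACM Symposium on Theory of Computing*, 2017.

S. V. Astashkin and Yu. V. Malykhin. Rigidity of sets of independent functions in symmetric spaces. arXiv:2607.06530, 2026.

M. Dereziński and M. K. Warmuth. The limits of squared Euclidean distance regularization. In *Advances in Neural Information Processing Systems 27*, pages 2807–2815, 2014.

E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *Journal of Machine Learning Research*, 17, 2016.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *Proc. 33rd Conference on Learning Theory*, 2020.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–64, 1997.

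Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. *Journal of Complexity*, 72, 2022. arXiv:2010.14801.

Yu. Malykhin. Low-dimensional approximation of uniformly bounded orthonormal systems. arXiv:2609.37790, 2026.

A. Sinai. Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$. arXiv:2608.12170, 2026.

M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *Proc. 18th Conference on Learning Theory*, LNAI 3559, pages 366–381, 2005.
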